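\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\allowdisplaybreaks[1]

\begin{document}

\title{The Memory-Rate Tradeoff of Coded Caching Need Not Be Semialgebraic: The $(N,K)=(3,3)$ Average Rate and Other Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded caching with $N$ files, $K$ users and unrestricted codes when the cache size $M$ is small. For $(N,K)=(3,3)$ and uniformly random demands, we prove that the optimal average rate exceeds $(57-33M)/27$ by an amount of order at least $M/\log(1/M)$ and at most $M/\sqrt{\log(1/M)}$. Linear codes need an average rate of at least $(57-32M)/27$. Hence linear codes are suboptimal, and the memory-rate region is not semialgebraic. Both conclusions also hold for the peak rate when $K<N<K(K+1)/2$ and the initial slope is not an integer, e.g., for $(N,K)=(4,3)$. The converse uses non-Shannon inequalities with an exponentially small error term. The scheme caches a position at which the files form a codeword, and its delivery is based on Behrend's construction. The peak-rate problem for $(3,3)$ is not settled here.
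\end{abstract}

\section{Introduction}

The central question about the caching model of Maddah-Ali and Niesen \cite{MN} is its exact memory-rate trade-off. The trade-off is known within a factor of $2.00884$, for both the peak rate and the average rate \cite{YMA2}. Exact results, such as those in \cite{MN,CFL,Tian,YMA2}, follow a common pattern: finitely many linear schemes are matched by finitely many linear inequalities. Cao and Xu \cite{CX} examined the $(N,K)=(3,3)$ system. They found its peak-rate trade-off for \textit{linear} codes by means of common information, and obtained a weaker bound for general codes from the Ahlswede--K\"orner lemma. Their work raises two questions. Are linear codes optimal? Can a linear program with enough auxiliary variables and non-Shannon inequalities find the general trade-off?

We show that both answers are negative for the \textit{average} rate of the same $(3,3)$ system. Near $M=0$, the trade-off leaves its tangent line by an amount between $M/\log(1/M)$ and $M/\sqrt{\log(1/M)}$, up to constant factors. No algebraic curve behaves in this way. We give a numerical criterion on $(N,K)$ for this behavior, and the criterion also covers the \textit{peak} rate for $(4,3)$, for $(5,3)$, and for at least one $N$ for every $K\ge3$. For three users, we relate the gap between our two bounds to the Ruzsa--Szemer\'edi problem.

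For the converse, we first determine the entropy structure of a cache that is nearly optimal. We then apply the Ahlswede--K\"orner lemma once and the copy lemma about $\log(1/M)$ times. For the achievability, each user stores only the address of a coincidence among the files. The server reserves that address for a label which tells the user how to read the rest of the message.

\section{System Model and Existing Results}
\subsection{System Model}
Logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and $W_S=(W_i)_{i\in S}$. The numbers $N$ and $K$ are fixed. All constants, including those in $O(\cdot)$, depend only on them.

The files $W_1,\dots,W_N$ are independent, and each is uniform on a set of size $2^F$. User $k\in[K]$ stores a function $Z_k$ of the files, which takes at most $2^{MF}$ values. For a demand $D=(d_1,\dots,d_K)\in[N]^K$, the server broadcasts a function $X^D$ of the files, which takes at most $2^{R^DF}$ values. User $k$ must recover $W_{d_k}$ from $(D,Z_k,X^D)$ without error. We do not require $F$ to be an integer, since rounding is negligible when a scheme is repeated many times. A scheme is \textit{linear} if the files are vectors over some finite field and all $Z_k$ and $X^D$ are linear functions.

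\begin{definition}
The {\em peak rate} of a scheme is $\max_D R^D$, and its {\em average rate} is $N^{-K}\sum_D R^D$. Fix one of these criteria. The memory-rate region $\mathcal R$ is the closure of the set of pairs $(M,R)$ for which some scheme has memory at most $M$ and rate at most $R$. The trade-off is $R^*(M)=\min\{R:(M,R)\in\mathcal R\}$. Restricting to linear schemes gives $R_L^*(M)$.
\end{definition}

Let $J=\min\{N,K\}$, and let $e(D)$ be the number of distinct files in $D$. For $k\in[J]$, put $P_k=1$ under the peak criterion, and $P_k=\Pr\{e(D)\ge k\}$ with $D$ uniform under the average criterion. Define
\begin{equation}
R_0=\sum_{k=1}^J P_k,\qquad w_k=kP_k,\qquad
\alpha_l=\frac{1}{N-l}\sum_{k=l+1}^{J}w_k\quad(0\le l\le J-1),\qquad \alpha=\max_l\alpha_l .
\end{equation}
Throughout, $j$ denotes the largest index with $\alpha_j=\alpha$.

\begin{definition}
A system, together with a rate criterion, is {\em interior} if $\alpha_0<\alpha$ and $\alpha_{J-1}<\alpha$. It is {\em strictly interior} if, in addition, $j$ is the only index with $\alpha_j=\alpha$.
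\end{definition}
In an interior system we have $1\le j\le J-2$.

\subsection{Existing Results}
For the converse, the method of Yu, Maddah-Ali and Avestimehr \cite{YMA2} gives the Shannon-type bound $R^*(M)\ge R_0-\alpha M$. We study the gap
\begin{equation}
\Delta(M)\triangleq R^*(M)-R_0+\alpha M .
\end{equation}
For the peak rate, linear schemes give $\Delta(M)=0$ near $M=0$ when $N\le K$ \cite{CFL} and when $N\ge K(K+1)/2$ \cite{MN,YMA2}. For the $(3,3)$ average rate, the bound is $(57-33M)/27$, and the best uncoded placement achieves $(57-31M)/27$ for $M\le1$ \cite{YMA1}.

In network coding, specially designed networks show that linear codes can be insufficient \cite{DFZ05} and that capacity regions need not be polyhedral \cite{CG}. Mat\'u\v{s} \cite{Matus} proved that the closure of the entropy region is not polyhedral. G\'omez, Mej\'ia and Montoya \cite{GMM} proposed to show that it is not semialgebraic by using the inequalities with exponential coefficients in \cite{DFZ11}. A proof of non-semialgebraicity based on Ruzsa--Szemer\'edi graphs appeared recently \cite{RSent}. We follow the same general strategy. Those results do not transfer to the caching problem, in which the network is fixed and fully symmetric. Ruzsa--Szemer\'edi graphs have also been used to lower the subpacketization of uncoded placement \cite{STD}.

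\section{Main Result}

\begin{theorem}\label{th:33}
Consider the $(3,3)$ system under the average-rate criterion. There are $c_1,c_2>0$ such that, for $0<M\le1/2$,
\begin{equation}\label{eq:33}
\frac{c_1M}{\log(1/M)}\le R^*(M)-\frac{57-33M}{27}\le\frac{c_2M}{\sqrt{\log(1/M)}} .
\end{equation}
Moreover, for every $M\ge0$ and every integer $r\ge0$,
\begin{align}
33M+27R^*(M)&\ge57+\frac{M-6\cdot2^{-r}}{12r+13},\label{eq:33gen}\\
32M+27R_L^*(M)&\ge57.\label{eq:33lin}
\end{align}
\end{theorem}

The estimate \eqref{eq:33} is a case of the following theorem.

\begin{theorem}\label{th:gen}
For every interior system there are $c_1,c_2,c_3>0$ such that the following hold for $0<M\le1/2$.
\begin{enumerate}
\item $0\le\Delta(M)\le c_2M/\sqrt{\log(1/M)}$.
\item $R_L^*(M)\ge R_0-\alpha M+c_3M$. Hence $R^*(M)<R_L^*(M)$ for all small $M>0$.
\item If the system is strictly interior, then $\Delta(M)\ge c_1M/\log(1/M)$.
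\end{enumerate}
\end{theorem}

Appendix \ref{apx:alpha} verifies the hypotheses in the following cases.
\begin{itemize}
\item For the average rate, every system with $N=K\ge3$ is interior.
\item For the peak rate, every system with $K<N<K(K+1)/2$ is interior. It is strictly interior if $\alpha$ is not an integer. This includes $N=K(K+1)/2-1$ for every $K\ge3$.
\end{itemize}
Table \ref{tab} lists some small examples.

\begin{table}[ht]
\centering
\caption{Some strictly interior systems.}\label{tab}
\begin{tabular}{c|ccc|ccc}
\hline
Criterion&\multicolumn{3}{c|}{average rate}&\multicolumn{3}{c}{peak rate}\\
\hline
$(N,K)$&$(3,3)$&$(3,4)$&$(4,4)$&$(4,3)$&$(5,3)$&$(5,4)$\\
$R_0$&$19/9$&$65/27$&$175/64$&$3$&$3$&$4$\\
$\alpha$&$11/9$&$44/27$&$23/16$&$5/3$&$5/4$&$7/3$\\
$j$&$1$&$1$&$1$&$1$&$1$&$2$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}
In a strictly interior system, every nonzero real polynomial $\Phi$ satisfies $\Phi(M,R^*(M))\ne0$ for all sufficiently small $M>0$. In particular, $\mathcal R$ is not semialgebraic, and it is not a projection of the feasible set of any finite linear or semidefinite program.
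\end{corollary}
\begin{IEEEproof}
Write $\Phi(M,R_0-\alpha M+My)=M^a\big(\Phi_0(y)+M\Phi_1(M,y)\big)$, where $\Phi_0,\Phi_1$ are polynomials and $\Phi_0\neq0$. Put $y=\Delta(M)/M$. By Theorem \ref{th:gen}, $y\to0$ as $M\to0$, and $y\ge c_1/\log(1/M)$. For small $M$, the quantity $|\Phi_0(y)|$ is therefore at least a fixed negative power of $\log(1/M)$, and it exceeds $|M\Phi_1(M,y)|$. This proves the first claim. If $\mathcal R$ were semialgebraic, its boundary would lie on an algebraic curve. Finally, projections of semialgebraic sets are semialgebraic, by the Tarski--Seidenberg theorem.
\end{IEEEproof}

The next result concerns the gap between $\log$ and $\sqrt{\log}$. Consider tripartite graphs with $m$ vertices in each part, in which every edge lies in exactly one triangle. Let $\rho(m)m^2$ be the largest number of triangles in such a graph. Ruzsa and Szemer\'edi \cite{RS} showed that $2^{-O(\sqrt{\log m})}\le\rho(m)=o(1)$.

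\begin{theorem}\label{th:rs}
In an interior system with $K=3$, for all large $m$ and $M=m^{-N}$,
\begin{equation}
\Delta(M)=O\left(\frac{M\log(2/\rho(m))}{\log(1/M)}\right).
\end{equation}
\end{theorem}

Thus, improving the lower bound in \eqref{eq:33} by a factor $(\log(1/M))^{\epsilon}$, for any $\epsilon>0$, would prove $\rho(m)\le2^{-\Omega((\log m)^\epsilon)}$. To our knowledge, no bound of this strength is known (cf.\ \cite{Fox}).

\begin{remark}
The $(3,3)$ system is not interior under the peak criterion, so we do not decide whether the linear trade-off in \cite{CX} is optimal among all codes. Also, the gain of our scheme over linear codes is established only for very small $M$.
\end{remark}

\section{Converse}
\subsection{Preliminaries}
Entropies of the variables of a scheme are divided by $F$. We use three known tools.

\textit{Symmetry} \cite{Tian}. Run all $N!K!$ relabelings of a scheme on independent parts of the files. This preserves the memory and linearity, and does not increase either rate. In the new scheme, $H(W_S,Z_T)$ depends only on $|S|$ and $|T|$, and $R^D$ is invariant under relabeling. We consider only such schemes.

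\textit{Common information} \cite{HRSV}. Linear random variables can be identified with subspaces. The intersection of two subspaces is a function of each, and its entropy is their mutual information.

\textit{The Ahlswede--K\"orner lemma} \cite{MMRV,Kaced}. Let $Y_1,Y_2,Y_3$ be finite random variables, and take $n$ independent copies of the triple. There is a function $G$ of $(Y_1^n,Y_2^n)$ such that
\begin{equation}\label{eq:ak}
H(Y^n|G)=nH(Y|Y_3)+o(n)\qquad\text{for }Y\in\{Y_1,\ Y_2,\ (Y_1,Y_2)\}.
\end{equation}

We also use the following Shannon-type inequality and its conditional form:
\begin{equation}\label{eq:basic}
H(G)\le H(G|B)+H(G|C)+I(B;C).
\end{equation}

The proof has three steps. Firstly, we describe the schemes that are close to the line $R_0-\alpha M$. Secondly, we prove inequalities that exclude this structure. Finally, we combine the two.

\subsection{The structure of nearly optimal caches}
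Put $a_s=I(Z_1;W_s|W_{[s-1]})$ for $s\in[N]$. By symmetry and the independence of the files,
\begin{equation}\label{eq:diff}
a_{s+1}-a_s=I(W_s;W_{s+1}|Z_1W_{[s-1]})\ge0 .
\end{equation}
Fix a demand $D^0$ with $d_k=k$ for all $k\in[J]$. The next lemma tracks the slack in the argument of \cite{YMA2}. It is proved in Appendix \ref{apx:stab}.

\begin{lemma}\label{lem:stab}
In an interior system, consider a scheme with memory $M$ and rate $R$, and put $\delta=R-R_0+\alpha M$. Then $\delta\ge0$, and:
\begin{enumerate}
\item $I(Z_k;X^{D^0}|W_S)=O(\delta)$ whenever $S\subset[J]$, $1\le|S|\le j$ and $k\in[J]\setminus S$;
\item $a_{j+2}-a_{j+1}=O(\delta)$ and $M\le Na_{j+1}+O(\delta)$;
\item $a_1=O(\delta)$, and if the system is strictly interior, then $a_j=O(\delta)$.
\end{enumerate}
\end{lemma}

\subsection{The information inequalities}
We begin with the linear case, which is the model for the general one.

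\begin{lemma}\label{lem:lin}
Let $A,B,C,Z,X$ be linear random variables with $I(B;C)=H(A|XZ)=0$. Then
\begin{equation}
I(B;C|Z)\le I(B;C|AZ)+I(Z;X|B)+I(Z;X|C).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $U$ be the common information of $(B,Z)$ and $(C,Z)$. It determines $Z$, and $H(U|Z)=I(B;C|Z)$. By \eqref{eq:basic}, $H(U|XZ)\le H(U|AZ)\le I(B;C|AZ)$. Hence
\[
I(U;X)\ge I(U;X|Z)\ge I(B;C|Z)-I(B;C|AZ).
\]
Let $G$ be the common information of $U$ and $X$. It is a function of $X$ and also of $(B,Z)$, so $H(G|B)\le I(Z;X|B)$. The same holds for $C$. Now apply \eqref{eq:basic} to $H(G)=I(U;X)$.
\end{IEEEproof}

For general codes, the second common information is replaced by repeated use of the copy lemma of Zhang and Yeung \cite{ZY}. The resulting inequality is of the kind studied in \cite{Matus,DFZ11}. We give a direct proof of the form that we need.

\begin{lemma}\label{lem:four}
For finite random variables $B,C,U,X$, put
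\[
\omega=I(U;X|B)+I(U;B|X)+I(U;X|C)+I(U;C|X).
\]
Then, for every integer $r\ge0$,
\begin{equation}
I(U;X)\le I(B;C)+I(B;C|U)+(2r+1)\omega+2^{-r}H(X).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By induction on $r$, we construct a joint law of $(U,X,Y)$ in which both $(U,X)$ and $(U,Y)$ have the given law of $(U,X)$, and
\begin{equation}\label{eq:ind}
I(Y;X|U)\le2^{-r}H(X)+I(B;C|U),\qquad I(Y;U|X)\le r\omega .
\end{equation}
We always adjoin $B$ and $C$ so that $Y-(U,X)-(B,C)$ is a Markov chain. For $r=0$, take $Y=X$.

Suppose that $Y$ satisfies \eqref{eq:ind}. Then
\[
I(Y;B|U)+I(Y;C|U)\le I(Y;BC|U)+I(B;C|U)\le 2^{-r}H(X)+2I(B;C|U).
\]
Exchanging $B$ and $C$ if necessary, assume that $I(Y;B|U)\le2^{-r-1}H(X)+I(B;C|U)$. Draw $X'$ from the conditional law of $X$ given $(U,B)$, conditionally independently of all other variables. Then $(U,B,X')$ has the law of $(U,B,X)$, and $I(Y;X'|U)\le I(Y;B|U)$. Moreover,
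\begin{align*}
I(U;X'Y)&\le I(U;XY)+I(U;B|XY)+I(U;X'|BXY)\\
&\le I(U;XY)+I(UY;B|X)+I(UXY;X'|B)\\
&=I(U;XY)+I(U;B|X)+I(U;X|B).
\end{align*}
Subtracting $I(U;X')=I(U;X)$ gives $I(Y;U|X')\le(r+1)\omega$. So the law of $(U,X',Y)$ satisfies \eqref{eq:ind} for $r+1$.

Now take $Y$ as in \eqref{eq:ind}. Since $I(Y;U|XB)\le I(Y;UB|X)=I(Y;U|X)$, we have
\[
I(Y;U)\le I(Y;B)+I(XY;U|B)\le I(Y;B)+I(U;X|B)+r\omega .
\]
The same holds for $C$. Add the two inequalities, and use
\[
I(Y;B)+I(Y;C)\le I(Y;BC)+I(B;C)\le I(Y;U)+I(Y;X|U)+I(B;C).
\]
The lemma follows from \eqref{eq:ind} and $I(Y;U)=I(U;X)$.
\end{IEEEproof}

The first common information in Lemma \ref{lem:lin} is replaced by an Ahlswede--K\"orner variable.

\begin{lemma}\label{lem:five}
Let $A,B,C,Z,X$ be finite random variables with $I(B;C)=H(A|XZ)=0$. Put
\[
\mu=I(B;C|AZ)+I(A;C|BZ)+I(A;B|CZ),\qquad \theta=\mu+I(Z;XB)+I(Z;XC).
\]
Then, for every integer $r\ge0$,
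\begin{equation}
I(B;C|Z)\le6(r+1)\theta+2^{-r}H(X).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Apply \eqref{eq:ak} with $Y_1=(B,Z)$, $Y_2=(C,Z)$ and $Y_3=(A,Z)$. We work with $n$ copies of all five variables and divide entropies by $n$. We omit the $o(1)$ terms, which vanish as $n\to\infty$ with $r$ fixed. From \eqref{eq:ak}, $H(G|Y_1)=I(Y_2;Y_3|Y_1)$, $H(G|Y_2)=I(Y_1;Y_3|Y_2)$ and $I(Y_1;Y_2|G)=I(Y_1;Y_2|Y_3)$. With $U=(G,Z)$, this gives
\[
H(G|BZ)=I(A;C|BZ),\qquad H(G|CZ)=I(A;B|CZ),\qquad I(B;C|U)\le I(B;C|AZ)\le\mu .
\]
By \eqref{eq:basic}, $H(G|XZ)\le H(G|AZ)\le\mu$. Therefore
\[
I(B;C|Z)\le I(B;C|U)+H(G|Z)\le2\mu+I(G;X|Z)\le2\mu+I(U;X).
\]
Next,
\[
I(U;X|B)\le I(Z;XB)+H(G|BZ),\qquad I(U;B|X)\le I(Z;XB)+H(G|XZ),
\]
and similarly for $C$. Adding these four bounds gives $\omega\le3\theta$. Lemma \ref{lem:four} now yields $I(B;C|Z)\le3\mu+3(2r+1)\theta+2^{-r}H(X)$, and $\mu\le\theta$.
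\end{IEEEproof}

\subsection{Proof of the lower bounds in Theorem \ref{th:gen}}\label{sec:comb}
Consider a scheme as in Lemma \ref{lem:stab}. The inequality $\delta\ge0$ gives $\Delta(M)\ge0$. For $1\le s\le j$, take
\[
B=W_s,\qquad C=W_{s+1},\qquad A=W_{s+2},\qquad Z=Z_{s+2},\qquad X=X^{D^0}.
\]
This is possible because $j+2\le J$. The hypotheses $I(B;C)=H(A|XZ)=0$ hold conditionally on each value of $W_{[s-1]}$. So Lemmas \ref{lem:lin} and \ref{lem:five} hold with every term conditioned on $W_{[s-1]}$. With this conditioning, symmetry and \eqref{eq:diff} give
\begin{equation}\label{eq:dict}
I(B;C|Z)=a_{s+1}-a_s,\qquad I(B;C|AZ)=\frac{\mu}{3}=a_{s+2}-a_{s+1},\qquad I(Z;B)=I(Z;C)=a_s .
\end{equation}
By Lemma \ref{lem:stab}, the terms $I(Z;X|B)$ and $I(Z;X|C)$ are $O(\delta)$.

\textit{Linear schemes.} Lemma \ref{lem:lin} gives $a_{s+1}-a_s\le a_{s+2}-a_{s+1}+O(\delta)$ for $s=j,j-1,\dots,1$. Since $a_{j+2}-a_{j+1}$ and $a_1$ are $O(\delta)$, we get $a_{j+1}=O(\delta)$, and hence $M=O(\delta)$. This proves part 2).

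\textit{General schemes.} Let the system be strictly interior, and take $s=j$. Then $a_j=O(\delta)$, and so $\theta=O(\delta)$. Since $H(X)\le N$, Lemmas \ref{lem:stab} and \ref{lem:five} give
\begin{equation}\label{eq:family}
M\le O(r+1)\cdot(R-R_0+\alpha M)+N^22^{-r}\qquad\text{for all }r\ge0 .
\end{equation}
For each $r$ this is a linear inequality in $(M,R)$, so it holds on the closure $\mathcal R$. The choice $r=\lceil\log(2N^2/M)\rceil$ proves part 3). \hfill$\blacksquare$

The constants in \eqref{eq:33gen} and \eqref{eq:33lin} are computed in Appendix \ref{apx:33}.

\section{Achievability}
\subsection{Preliminaries}
Fix an interior system, and put $g(e)=\sum_{k=j+1}^{e}k$, so that $g(e)=0$ for $e\le j$. We aim to save about $g(e)$ symbols of $\Fq$ on each demand with $e$ distinct files, using about $N-j$ symbols of memory. In the $(3,3)$ case, two cached symbols should save five symbols when $e=3$ and two symbols when $e=2$. The delivery uses the following object.

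\begin{definition}\label{def:test}
Let $e>j$ and $\lambda\ge1$. An {\em $(e,q,\lambda)$ test system} consists of finite sets $\mathcal L_1,\dots,\mathcal L_e$, a set $\mathcal V\subset\mathcal L_1\times\dots\times\mathcal L_e$ with $|\mathcal V|\ge q^{g(e)}/\lambda$, and a {\em test} for each $i\in[e]$. The test for $i$ is a random tuple $(T_1,\dots,T_e)$ of subsets $T_l\subset\mathcal L_l$, in which $T_i$ is a singleton $\{u\}$. For every $I\subset[e]$ with $|I|>j$, the probability
\[
\pi_i(I)=\Pr\{v_l\in T_l\text{ for all }l\in I\}
\]
must be the same for all $v\in\mathcal V$, and must satisfy
\begin{equation}\label{eq:test}
\pi_i(I)\le q^{j-|I|},\qquad \pi_i([e])\ge q^{j-e}/\lambda .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:ach}
Let $q\ge N+K$ be a prime power. If an $(e,q,\lambda)$ test system exists for every $e$ with $j<e\le J$, then
\begin{equation}
\Delta(M)=O\left(\frac{M(1+\log\lambda)}{\log q}\right)\qquad\text{for }0\le M\le q^{-N}.
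\end{equation}
\end{proposition}

We prove the proposition in the next two subsections, and then construct test systems.

\subsection{Design of the caches}
Let $\mathcal C\subset\Fq^N$ be a Reed--Solomon code of dimension $j$, and let $L=q^{N-j}$. A \textit{block} is an $N\times KL$ array over $\Fq$. Its rows are parts of the $N$ files, each of $F_0=KL\log q$ bits. The columns are divided into $K$ \textit{regions} of $L$ columns, one region for each user.

A block is \textit{good} if every region contains a column that belongs to $\mathcal C$. For a good block, user $k$ stores the position $z_k\in[L]$ of the first such column in region $k$. When $j=1$, this is a position at which all files agree. The user does not store the column itself.

A uniform column belongs to $\mathcal C$ with probability $1/L$, and $1-(1-1/L)^L>1/2$. Hence at least a fraction $2^{-K}$ of all blocks are good. The other blocks will be handled by a shift.

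\subsection{Design of the delivery messages}
If $e=e(D)\le j$, the server sends the requested files. Assume that $e>j$. Number the requested files by $[e]$, and let $i(k)$ be the number of the file requested by user $k$. Let $\mathcal C'\subset\Fq^e$ be the projection of $\mathcal C$ on these files. It is again an MDS code of dimension $j$.

A \textit{rule} is a tuple of functions $\varphi_l:\mathcal L_l\to\Fq$, $l\in[e]$, possibly with a \textit{label} attached. For $v\in\mathcal V$, write $\varphi(v)=(\varphi_1(v_1),\dots,\varphi_e(v_e))$.

\begin{lemma}\label{lem:rule}
For each $i\in[e]$ there is a random rule with the following properties for every $v\in\mathcal V$. The vector $\varphi(v)$ is uniform on $\Fq^e$, and
\[
\Pr\{\varphi(v)=x\text{ and the label is }v_i\}\ge\frac{q^{-e}}{2^e\lambda}\qquad\text{for all }x\in\mathcal C'.
\]
\end{lemma}
\begin{IEEEproof}
With probability $2^{-e}$, generate a labeled rule as follows. Draw independently the test $(T_1,\dots,T_e)$ for $i$, a uniform $y\in\mathcal C'$, and a uniform $y'\in\Fq^e$. Let $\varphi_l$ equal $y_l$ on $T_l$ and $y'_l$ outside $T_l$. The label is the element $u$ of $T_i$.

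Fix $v$ and let $\Sigma=\{l:v_l\in T_l\}$. Given $\Sigma=I$, the law of $\varphi(v)$ depends only on $I$. If $|I|\le j$, this law is uniform. If $|I|>j$, each of its atoms is at most $q^{|I|-j-e}$. In the latter case, $\Pr\{\Sigma=I\}\le q^{j-|I|}$ by \eqref{eq:test}, and $\Pr\{\Sigma=I\}$ does not depend on $v$, by inclusion--exclusion. Hence
\[
\nu(x)=\Pr\{\text{the rule is labeled and }\varphi(v)=x\}
\]
does not depend on $v$, and
\[
\nu(x)\le2^{-e}\big(1+|\{I:|I|>j\}|\big)q^{-e}\le q^{-e}.
\]
Assign the remaining probability to unlabeled constant rules, giving mass $q^{-e}-\nu(x)$ to the rule $\varphi\equiv x$. Then $\varphi(v)$ is uniform. Finally, for $x\in\mathcal C'$, the rule is labeled with $\Sigma=[e]$ and $y=x$ with probability $2^{-e}\pi_i([e])q^{-j}\ge q^{-e}/(2^e\lambda)$.
\end{IEEEproof}

A \textit{message} for a block assigns a rule to each of the $KL$ columns. User $k$ reads the label $u$ at position $z_k$ of region $k$, and then outputs $\varphi_{i(k)}(u)$ for the rule $\varphi$ of every column. The message \textit{serves} the block if all users find a label and output their requested rows.

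\begin{lemma}\label{lem:serve}
Choose the rules independently, using in region $k$ the law of Lemma \ref{lem:rule} for $i(k)$. The resulting message serves any fixed good block with probability at least
\[
\beta=(2^e\lambda)^{-K}\,|\mathcal V|\,2^{-eF_0}.
\]
\end{lemma}
\begin{IEEEproof}
For $v\in\mathcal V$, let $\mathcal E_v$ be the event that the following two conditions hold.
\begin{enumerate}
\item In every column, $\varphi(v)$ equals the requested part of that column.
\item For every $k$, the label at position $z_k$ of region $k$ is $v_{i(k)}$.
\end{enumerate}
On $\mathcal E_v$ the message serves the block. The columns at the cached positions are codewords, so Lemma \ref{lem:rule} gives $\Pr(\mathcal E_v)\ge(2^e\lambda)^{-K}q^{-eKL}$. Every $i\in[e]$ equals $i(k)$ for some $k$, so the labels at the cached positions determine $v$. Hence the events $\mathcal E_v$ are disjoint, and their probabilities add.
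\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:ach}]
We use a standard covering fact. If a random choice covers each of at most $2^t$ objects with probability at least $\gamma$, then some list of $\lceil t/\gamma\rceil$ choices covers all of them. This follows from the union bound.

Let the library consist of $b$ blocks, and take $t=bNF_0$. Adding a uniform array to a fixed library makes all blocks good with probability at least $2^{-Kb}$. So there is a list of $2^{Kb+o(b)}$ shifts such that every library is made good by one of them. Each user stores the index of that shift and its own $b$ positions in the shifted library.

For each demand with $e>j$, Lemma \ref{lem:serve} gives a list of $\beta^{-b}2^{o(b)}$ sequences of $b$ messages, such that every sequence of good blocks is served by one of them. The server sends its index. Each user decodes the shifted file and subtracts the shift, so there is no error. Letting $b\to\infty$, we achieve
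\[
M_q=\frac{(N-j)\log q+K}{F_0},\qquad R^D\le e(D)-\frac{g(e(D))\log q-O(1+\log\lambda)}{F_0}.
\]
Note that $M_q\ge1/(KL)\ge q^{-N}$ and $1/F_0\le M_q/\log q$.

For $M\le q^{-N}$, use this scheme on a fraction $M/M_q$ of each file, and send the requested files directly on the rest. Then
\[
R^D\le e(D)-\frac{g(e(D))}{N-j}M+O\left(\frac{M(1+\log\lambda)}{\log q}\right).
\]
Under the average criterion, the means of $e(D)$ and $g(e(D))$ are $R_0$ and $(N-j)\alpha$, which proves the claim. Under the peak criterion, $J=R_0$ and $g(J)=(N-j)\alpha$, which handles the demands with $e(D)=J$. Every other demand can be served directly at rate $J-1\le R_0-\alpha M$, since $\alpha\le J$ and $M\le1/J$.
\end{IEEEproof}

\subsection{Design of the test systems}
We start from a symmetric matrix, as in product-matrix regenerating codes \cite{RSK}. Its linear relations are then tested by a sum of squares, as in Behrend's construction \cite{Behrend} and in \cite{AMS}.

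\begin{lemma}\label{lem:behrend}
Let $j<e\le J$, and let $q=p^n\ge e$ with $p$ prime. There is an $(e,q,\lambda)$ test system with $\log\lambda=O(n+\log p)$.
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: a linear space.} Let $\mathcal D\subset\Fq^e$ be a Reed--Solomon code of dimension $j$. For each $S\subset[e]$ of size $j+1$, fix a vector $h^S\in\mathcal D^\perp$ with support exactly $S$. For $|I|>j$, the vectors $h^S$ with $S\subset I$ span the space of all vectors of $\mathcal D^\perp$ supported in $I$. That space has dimension $|I|-j$.

Let each $\mathcal L_i$ be the space of linear functionals on $\mathcal D^\perp$, so that $|\mathcal L_i|=q^{e-j}$. A symmetric $e\times e$ matrix $\Xi$ over $\Fq$ defines a tuple $v$ by $v_i(h)=(\Xi h)_i$. Let $\mathcal V_0$ be the space of these tuples.

If $v=0$, then every row of $\Xi$ lies in $\mathcal D$. Such a matrix is determined by its upper left $j\times j$ submatrix. Indeed, the submatrix determines the first $j$ rows, hence the first $j$ columns, and hence every row. Therefore
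\[
\dim\mathcal V_0\ge\binom{e+1}{2}-\binom{j+1}{2}=g(e).
\]

For $h,h'\in\mathcal D^\perp$, the symmetry of $\Xi$ gives $\sum_lh'_lv_l(h)=\sum_lh_lv_l(h')$. Consider a pair $(i,S)$ with $|S|=j+1$ and $i\notin S$. Take $h=h^S$, and take $h'$ supported in $S\cup\{i\}$ with $h'_i=1$. We obtain, for all $v\in\mathcal V_0$,
\begin{equation}\label{eq:rel}
v_i(h^S)=\sum_{l\in S}\gamma_l(v_l),\qquad\text{where }\gamma_l(s)=h_l\,s(h')-h'_l\,s(h)\text{ for }s\in\mathcal L_l .
\end{equation}
The maps $\gamma_l$, and the quantities defined below, depend on the pair $(i,S)$.

\textit{Step 2: the set $\mathcal V$.} Fix a basis of $\Fq$ over $\mathbb F_p$. Let $\overline a\in\{0,\dots,p-1\}^n\subset\mathbb Z^n$ be the coordinate vector of $a\in\Fq$, and put $x=\overline{v_i(h^S)}$. By \eqref{eq:rel},
\begin{equation}\label{eq:carry}
\sum_{l\in S}\overline{\gamma_l(v_l)}=x+p\kappa\qquad\text{for some }\kappa\in\{0,\dots,j\}^n .
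\end{equation}
Classify the tuples $v\in\mathcal V_0$ by the values of $\kappa$ and $\|x\|^2$ for all pairs $(i,S)$. There are $2^{O(n+\log p)}$ classes. Let $\mathcal V$ be a largest class. For each pair $(i,S)$, the values $\kappa$ and $\|x\|^2$ are now constants.

\textit{Step 3: the test for $i$.} Put $Q=np^2$, choose $u\in\mathcal L_i$ uniformly, and let $T_i=\{u\}$. For each $S\not\ni i$ of size $j+1$, put $x'=\overline{u(h^S)}$, and choose residues $(\tau_l)_{l\in S}$ modulo $Q$ uniformly subject to
\begin{equation}\label{eq:share}
\sum_{l\in S}\tau_l\equiv\|x'\|^2+\|x\|^2+2p\langle x',\kappa\rangle\pmod Q .
\end{equation}
Given $u$, these choices are independent for different $S$. For $l\ne i$, let $T_l$ be the set of all $s\in\mathcal L_l$ that satisfy
\begin{equation}\label{eq:pass}
2\big\langle x',\overline{\gamma_l(s)}\big\rangle\equiv\tau_l\pmod Q
\end{equation}
for every such $S$ containing $l$.

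\textit{Step 4: the probabilities.} Fix $v\in\mathcal V$ and $I\subset[e]\setminus\{i\}$, and condition on $u$. Consider the congruences \eqref{eq:pass} for one set $S$, with $s=v_l$ and $l\in S\cap I$. Any $j$ of the residues $\tau_l$ are independent and uniform. So if $S\not\subset I$, the congruences hold with probability $Q^{-|S\cap I|}$.

If $S\subset I$, then by \eqref{eq:carry} the congruences are compatible with \eqref{eq:share} exactly when $\|x-x'\|^2\equiv0\pmod Q$. Since $\|x-x'\|^2<Q$, this means $u(h^S)=v_i(h^S)$. In that case they hold with probability $Q^{-j}$.

Put $c(I)=\prod_SQ^{-\min\{j,|S\cap I|\}}$, where $S$ ranges over the sets of Step 3. We have shown that
\[
\Pr\{v_l\in T_l\text{ for all }l\in I\mid u\}=c(I)\cdot\mathbf 1\{u(h^S)=v_i(h^S)\text{ for all }S\subset I\}.
\]
Averaging over $u$ gives $\pi_i(I)=c(I)q^{j-|I|}$ for $|I|>j$. Requiring $u=v_i$ gives $\pi_i(I\cup\{i\})=c(I)q^{j-e}$. These values do not depend on $v$, and $Q^{-O(1)}\le c(I)\le1$. Hence Definition \ref{def:test} holds with $\log\lambda=O(n+\log p)$.
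\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{th:gen}]
Since $R^*(M)\le R_0$, we have $\Delta(M)\le\alpha M$, so it suffices to consider small $M$. Put $n=\lfloor\sqrt{\log(1/M)/(2N)}\rfloor$, choose a prime $p$ with $2^n\le p\le2^{n+1}$, and let $q=p^n$. Then $n^2\le\log q\le2n^2$, so $M\le q^{-N}$. Lemma \ref{lem:behrend} gives $\log\lambda=O(n)$, and Proposition \ref{prop:ach} gives $\Delta(M)=O(M/n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:rs}]
Here $J=3$ and $j=1$. Let $q$ be a power of $2$ with $q\le m<2q$. For $e=2$, take $\mathcal L_1=\mathcal L_2=[q]$ and $\mathcal V=[q]^2$. In the test for $i$, let $u$ be uniform and let the other set be all of $[q]$. This is a test system with $\lambda=1$.

For $e=3$, take a graph attaining $\rho(m)$, with parts $U_1,U_2,U_3$, and put $\mathcal L_i=U_i\times[q]$. Let $\mathcal V$ consist of the tuples whose three vertices form a triangle. Then $|\mathcal V|=\rho(m)m^2q^3\ge\rho(m)q^5$, and $g(3)=5$.

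In the test for $i$, choose $u\in\mathcal L_i$ uniformly. For $l\ne i$, let $T_l$ consist of the elements whose vertex is adjacent to the vertex of $u$. Every edge lies in exactly one triangle, so $\pi_i([3]\setminus\{i\})=1/m$. For $I\ni i$ we have $\pi_i(I)=1/(mq)$. Thus $\lambda=2/\rho(m)$ is admissible, and Proposition \ref{prop:ach} applies to $M=m^{-N}\le q^{-N}$.
\end{IEEEproof}

\appendix
\subsection{The sequence $\alpha_l$}\label{apx:alpha}
Put $\alpha_J=0$. By definition,
\begin{equation}\label{eq:avg}
(N-l)\alpha_l=w_{l+1}+(N-l-1)\alpha_{l+1},\qquad0\le l\le J-1.
\end{equation}
For $l\le J-2$, this expresses $\alpha_l$ as an average of $w_{l+1}$ and $\alpha_{l+1}$ with positive weights.

\begin{lemma}\label{lem:alpha}
In an interior system, $w_1\le\dots\le w_j\le\alpha$, $w_1<\alpha$, and $\alpha_j>\alpha_{j+1}>\dots>\alpha_J$. In a strictly interior system, also $w_j<\alpha$.
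\end{lemma}
\begin{IEEEproof}
The positive sequence $w_1,\dots,w_J$ is log-concave. This is clear for the peak rate. For the average rate, $\Pr\{e(D)=e\}$ is proportional to $S(K,e)\,N!/(N-e)!$, and the Stirling numbers $S(K,e)$ are log-concave in $e$ \cite{Lieb}. Products and tail sums of positive log-concave sequences are log-concave, so the claim follows.

Suppose that $\alpha_l\le\alpha_{l+1}$ for some $l\le J-2$. By \eqref{eq:avg}, $w_{l+1}\le\alpha_l\le\alpha_{l+1}\le\max_{s>l+1}w_s$. Log-concavity then gives $w_1\le\dots\le w_{l+1}$. If $l\ge1$, it follows that $w_l\le\alpha_l$, and so $\alpha_{l-1}\le\alpha_l$. By induction, $\alpha_0\le\dots\le\alpha_{l+1}$.

For $l\ge j$, this would contradict the choice of $j$. So the sequence decreases strictly from $j$ on. Taking $l=j-1$ gives $w_1\le\dots\le w_j\le\alpha$. Finally, by \eqref{eq:avg}, $w_j=\alpha$ implies $\alpha_{j-1}=\alpha$, and $w_1=\alpha$ implies $\alpha_0=\alpha$.
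\end{IEEEproof}

We now verify the cases listed after Theorem \ref{th:gen}. By \eqref{eq:avg}, a system is interior if $\alpha_0>w_1=1$ and $w_{J-1}>\alpha_{J-1}$.

\textit{Average rate, $N=K\ge3$.} We have $P_{N-1}=\big(1+\binom N2\big)P_N$, so $w_{N-1}>w_N=\alpha_{N-1}$. Also, $N\alpha_0$ is the mean of $\binom{e(D)+1}{2}$, and the mean of $e(D)$ is $N(1-(1-1/N)^N)>5N/8$. For $N\ge4$, Jensen's inequality gives $\alpha_0>1$. For $N=3$,
\begin{equation}\label{eq:33num}
27R_0=57,\qquad27(w_1,w_2,w_3)=(27,48,18),\qquad27(\alpha_0,\alpha_1,\alpha_2)=(31,33,18),
\end{equation}
so this system is strictly interior with $j=1$.

\textit{Peak rate, $K<N<K(K+1)/2$.} Here $K\ge3$, $\alpha_0=K(K+1)/(2N)>1$, and $\alpha_{K-1}\le K/2<w_{K-1}$. Since $\alpha_0\le\dots\le\alpha_j$, a second maximizer would force $\alpha_{j-1}=\alpha$, and hence $\alpha=w_j=j$. For $N=K(K+1)/2-1$, we have $\alpha_1=N/(N-1)<w_2$, so $\alpha_2<\alpha_1$. Thus $\alpha=N/(N-1)$, which is not an integer.

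\subsection{Proof of Lemma \ref{lem:stab}}\label{apx:stab}
For $k\in[J]$, define
\[
t_k=\tfrac1kH(Z_{[k]}|W_{[k-1]}),\qquad x_k=\tfrac1kI(Z_{[k]};W_k|W_{[k-1]}),\qquad y_k=t_k-(N-k+1)x_k .
\]
The quantity $I(Z_{[k]};W_s|W_{[s-1]})$ is nondecreasing in $s$, as in \eqref{eq:diff}, and its sum over $k\le s\le N$ is $kt_k$. Hence $y_k\ge0$.

Put $b_0=M-t_1\ge0$. For $1\le k\le J-1$, put $b_k=t_k-x_k-t_{k+1}$ and $h_k=H(Z_1|W_{[k]})$. For fixed $k$, the numbers $f_i=H(Z_i|Z_{[i-1]}W_{[k]})$ are nonincreasing by symmetry, and
\[
k(k+1)b_k=\sum_{i=1}^k(f_i-f_{k+1})\ge f_1-f_{k+1}.
\]
Hence $b_k\ge0$, and
\begin{equation}\label{eq:han}
I(Z_{k+1};Z_{[k]}|W_{[k]})\le k(k+1)b_k,\qquad0\le h_k-(t_k-x_k)\le k(k+1)b_k .
\end{equation}

Given a demand $D$ with $e=e(D)$, take any $e$ users with distinct requests, in any order. Rename them and their files $1,\dots,e$. Since user $k$ decodes $W_k$,
\begin{align*}
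R^D\ge I(X^D;Z_{[e]}W_{[e]})&=\sum_{k=1}^e\Big[I(X^D;Z_k|Z_{[k-1]}W_{[k-1]})+H(W_k|Z_{[k]}W_{[k-1]})\Big].
\end{align*}
The last entropy equals $1-kx_k$. Therefore
\begin{equation}\label{eq:sigma}
\sigma(D)\triangleq R^D-e+\sum_{k=1}^ekx_k\ge\sum_{k=1}^eI(X^D;Z_k|Z_{[k-1]}W_{[k-1]})\ge0 .
\end{equation}
Let $\bar\sigma$ be the mean of $\sigma(D)$ under the average criterion, and let $\bar\sigma=\sigma(D^0)$ under the peak criterion. In both cases, $\sigma(D^0)\le N^K\bar\sigma$ and
\[
\delta\ge\bar\sigma+\alpha M-\sum_{k=1}^Jw_kx_k .
\]

By \eqref{eq:avg}, for $k\in[J]$,
\[
w_kx_k=\alpha_{k-1}t_k-\alpha_kt_{k+1}-\alpha_kb_k-(\alpha_{k-1}-\alpha_k)y_k,
\]
where the terms with the factor $\alpha_J=0$ are omitted. Sum this identity over $k>j$, and use
\begin{equation}\label{eq:tele}
M-t_{j+1}=\sum_{k=0}^jb_k+\sum_{k=1}^jx_k .
\end{equation}
The result is
\begin{equation}\label{eq:slack}
\delta\ge\bar\sigma+\alpha\sum_{k=0}^jb_k+\sum_{k=1}^j(\alpha-w_k)x_k+\sum_{k=j+1}^{J-1}\alpha_kb_k+\sum_{k=j+1}^J(\alpha_{k-1}-\alpha_k)y_k .
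\end{equation}
By Lemma \ref{lem:alpha}, every term is nonnegative, so $\delta\ge0$. Moreover, $\sigma(D^0)$, $b_0,\dots,b_{j+1}$, $y_{j+1}$ and $x_1$ are $O(\delta)$. In the strictly interior case, so are $x_2,\dots,x_j$. We deduce the three assertions.

1) Order the users in $[J]$ so that those in $S$ come first and $k$ comes next. With $s=|S|$, inequalities \eqref{eq:han} and \eqref{eq:sigma} give
\begin{equation}\label{eq:leak}
I(Z_k;X^{D^0}|W_S)\le I(Z_k;Z_S|W_S)+I(Z_k;X^{D^0}|Z_SW_S)\le s(s+1)b_s+\sigma(D^0).
\end{equation}

2) By \eqref{eq:han}, $h_j=t_{j+1}+O(\delta)$ and $h_{j+1}=t_{j+1}-x_{j+1}+O(\delta)$. Hence $a_{j+1}=h_j-h_{j+1}=x_{j+1}+O(\delta)$, and
\[
\sum_{s=j+1}^N(a_s-a_{j+1})=h_j-(N-j)a_{j+1}=y_{j+1}+O(\delta)=O(\delta).
\]
All summands are nonnegative, so $a_{j+2}-a_{j+1}=O(\delta)$. Also, $M=b_0+\sum_sa_s\le Na_{j+1}+O(\delta)$.

3) We have $a_1=x_1$, and $a_j\le M-h_j\le M-t_{j+1}$. Now use \eqref{eq:tele}. \hfill$\blacksquare$

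\subsection{The constants in Theorem \ref{th:33}}\label{apx:33}
Put $\epsilon=27\delta=33M+27R-57$. By symmetry, the six demands with distinct requests have the same value $\sigma$ of $\sigma(D)$. So \eqref{eq:33num} and \eqref{eq:slack} give
\begin{equation}\label{eq:eps}
\epsilon\ge6\sigma+33b_0+33b_1+6a_1+18b_2+15y_2 .
\end{equation}
Put $\eta=a_3-a_2$. Since $a_3=H(Z_1|W_1W_2)$, $a_2+a_3=t_2+b_1$ and $y_2=H(Z_1Z_2|W_1W_2)-t_2$, inequality \eqref{eq:han} gives
\[
\eta=I(Z_1;Z_2|W_1W_2)+y_2-b_1\le6b_2+y_2 .
\]
We also have the identity
\begin{equation}\label{eq:M}
M=b_0+3a_1+\eta+2(a_2-a_1).
\end{equation}
Use the variables of Section \ref{sec:comb} with $s=1$. By \eqref{eq:leak}, both $I(Z;X|B)$ and $I(Z;X|C)$ are at most $2b_1+\sigma$.

For a linear scheme, Lemma \ref{lem:lin} and \eqref{eq:dict} give $a_2-a_1\le\eta+4b_1+2\sigma$. By \eqref{eq:M} and \eqref{eq:eps},
\[
M\le b_0+3a_1+18b_2+3y_2+8b_1+4\sigma\le\epsilon .
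\]
This is \eqref{eq:33lin}.

For a general scheme, \eqref{eq:eps} gives $\theta\le3\eta+2a_1+4b_1+2\sigma\le\epsilon$ and $b_0+3a_1+\eta\le\epsilon$. Lemma \ref{lem:five}, with $H(X)\le3$, and \eqref{eq:M} give
\[
M\le\epsilon+12(r+1)\epsilon+6\cdot2^{-r}.
\]
This is \eqref{eq:33gen}. \hfill$\blacksquare$

\end{document}
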